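# Proving Convergence of an Inexact Cutting-Plane Scheme by Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a finite convex function on $\mathbb R^n$ is minimized over a compact set by a cutting-plane method whose cuts are global minorants and are never discarded. Csizmás, Drenyovszki, Szántai and Fábián showed that the model minima converge to the true minimum if infinitely many cuts close a fixed fraction of the current gap. We derive this theorem from a single inequality, obtained by evaluating a cut at a point extrapolated from two iterates. The proof needs no limit model, no uniform convergence and no bound on the slopes of the cuts. It uses only continuity of the objective. We also prove the resulting almost sure convergence of their coordinate-descent scheme, under their assumptions of strong convexity, coordinate-wise Lipschitz derivatives and bounded dual iterates.

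**Keywords** Cutting-plane methods, inexact cuts, column generation, coordinate descent, probability maximization

## 1 Introduction

The motivating problem is

$$\max\ \mathrm P(Tx\ge \zeta)\quad\text{subject to}\quad Ax\le b, \tag{1}$$

with a nondegenerate normal random vector $\zeta$. Its distribution function $F$ is logconcave, so (1) amounts to minimizing the convex function $-\log F$ over a polyhedron.

Fábián et al. [6] proposed approximating the epigraph of this function from the inside, adding one test point at a time. Each test point gives a cut for the dual objective. The cut may be shallow if little effort is spent on finding the point.

For exact cuts, convergence goes back to Cheney and Goldstein [2] and Kelley [7]; see also Ruszczyński [10], theorem 7.7. The classic argument compares a cut at two nearby iterates, using a common bound on the slopes. Chen and Luedtke [1], theorem 5, allow a relative error in generating Lagrangian cuts, with coefficients confined to a compact set. Fábián [5], theorem 9, treated the inexact cuts arising in probability maximization.

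Csizmás, Drenyovszki, Szántai and Fábián [4], theorem 2.7, extended the last result: it suffices that infinitely many cuts close a fixed fraction $\theta$ of the gap between model and objective. Their proof forms the pointwise limit of the models. It then applies the theorem that pointwise convergent finite convex functions converge uniformly on compact sets (Rockafellar [9], theorem 10.8), which rests on an equi-Lipschitz estimate. One could adapt the classic argument instead, but a slope bound for the inexact cuts would have to be established first.

In this paper we show that no such estimate is needed. Take two nearby iterates, and prolong the segment from the later one through the earlier one to $2/\theta$ times its length. Between the two iterates, the earlier cut rises by about $\theta$ times the gap or more. Along the prolonged segment it therefore rises by about twice the gap or more. The cut stays below the objective, which hardly changes on this short segment, so the gap must be small.

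The comparison of two iterates is borrowed from the classic argument. Prolonging a segment is a familiar device in proofs that convex functions are locally Lipschitz; see Cobzaş [3] for an account of that subject. Our contribution is the observation that prolonging by the fixed factor $2/\theta$ gives the convergence theorem directly.

Section 2 describes the scheme, states the theorem and deduces almost sure convergence. The theorem is proved in appendix A, which depends only on (10) and (11) below. As a supplement, section 3 and appendix B give a short derivation of the derivative bounds that [4] obtains for the normal distribution.

## 2 Problem, Models and Convergence in the Idealized Setting

Following [4], we study

$$\min\ \phi(z)\quad\text{subject to}\quad z\in P:=\{Tx \mid Ax\le b\}, \tag{2}$$

where the polyhedron $P\subset\mathbb R^n$ is nonempty and bounded.

**Assumption 2.1** *The function $\phi:\mathbb R^n\to\mathbb R$ is continuously differentiable and strongly convex with parameter $\alpha>0$. For $i=1,\dots,n$ there is a constant $L_i$ such that*

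$$|\partial_i\phi(z+te_i)-\partial_i\phi(z)|\le L_i|t|\qquad(z\in\mathbb R^n,\ t\in\mathbb R).$$

Write $z^\star$ for the unique solution of (2). The dual objective is $d=\phi^\star+\nu$, where

$$\phi^\star(u)=\sup_z\,\{u^Tz-\phi(z)\},\qquad \nu(u)=\max_{z\in P}\,(-u^Tz).$$

By strong convexity of $\phi$, the convex function $d$ is finite on $\mathbb R^n$. Taking $z=z^\star$ in both terms gives

$$d(u)\ge-\phi(z^\star)\qquad(u\in\mathbb R^n). \tag{3}$$

### 2.1 Polyhedral Models

Test points $z_0,\dots,z_k$ determine the primal model

$$\phi_k(z)=\min\Big\{\sum_{j=0}^k\lambda_j\phi(z_j)\ \Big|\ \lambda\ge0,\ \sum_{j=0}^k\lambda_j=1,\ \sum_{j=0}^k\lambda_jz_j=z\Big\} \tag{4}$$

and the dual model

$$d_k(u)=\max_{0\le j\le k}\{u^Tz_j-\phi(z_j)\}+\nu(u). \tag{5}$$

Thus $\phi_k\ge\phi$ and $d_k\le d$ on $\mathbb R^n$. The initial test points $z_0,\dots,z_K$ are chosen so that their convex hull meets $P$.

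For $k\ge K$, let $\bar z_k$ minimize $\phi_k$ over $P$, and let $u_k$ minimize $d_k$ over $\mathbb R^n$. By linear programming duality both exist, and

$$D_k:=d_k(u_k)=-\phi_k(\bar z_k)\le-\phi(\bar z_k). \tag{6}$$

(The points $\bar z_k$, $u_k$ and the cut $\ell_k$ below carry the index $k+1$ in [4].)

### 2.2 Solution Scheme

In iteration $k$, an axis $i$ is drawn uniformly from $\{1,\dots,n\}$, independently of the past. With $g=\nabla\phi(\bar z_k)-u_k$, the new test point is

$$z_{k+1}=\bar z_k-\frac{g_i}{L_i}\,e_i. \tag{7}$$

Choose $p_k\in P$ with $\nu(u_k)=-u_k^Tp_k$. The associated cut is the affine function

$$\ell_k(u)=u^Tz_{k+1}-\phi(z_{k+1})-u^Tp_k, \tag{8}$$

and $\ell_k\le d_{k+1}$ holds on $\mathbb R^n$.

The next statement is corollary 2.5 of [4]. We include a proof, which uses the standard one-step estimate for coordinate descent (Nesterov [8]).

**Observation 2.2** *Under assumption 2.1, put $\theta=\alpha/(n\max_jL_j)$. If the selected axis satisfies $g_i^2\ge\|g\|^2/n$, then*

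$$\ell_k(u_k)\ge\theta d(u_k)+(1-\theta)D_k.$$

*Proof.* We have $\theta\in(0,1]$, because $\alpha\le L_j$ for every $j$. Let $h(z)=u_k^Tz-\phi(z)+\nu(u_k)$. Then

$$\sup h=d(u_k),\qquad h(z_{k+1})=\ell_k(u_k),\qquad \nabla h(\bar z_k)=-g.$$

Integrating the Lipschitz condition along the step (7) gives $h(z_{k+1})-h(\bar z_k)\ge g_i^2/(2L_i)$. Strong convexity gives, for every $v\in\mathbb R^n$,

$$h(\bar z_k+v)-h(\bar z_k)\le-g^Tv-\frac\alpha2\|v\|^2\le\frac{\|g\|^2}{2\alpha}.$$

Consequently

$$\ell_k(u_k)-h(\bar z_k)\ \ge\ \frac{g_i^2}{2L_i}\ \ge\ \theta\,\frac{\|g\|^2}{2\alpha}\ \ge\ \theta\big(d(u_k)-h(\bar z_k)\big). \tag{9}$$

Finally, $\bar z_k\in P$ and (6) imply $h(\bar z_k)\ge-\phi(\bar z_k)\ge D_k$. Together with (9), this proves the claim. □

### 2.3 Convergence

The main theorem does not depend on how the cuts are produced. Let $d:\mathbb R^n\to\mathbb R$ be any continuous function, let $\mathcal O\subset\mathbb R^n$ be nonempty and compact, and put $D=\min_{\mathcal O}d$. An *approximate cutting-plane method* generates real-valued models $d_k$, iterates $u_k\in\mathcal O$ and affine cuts $\ell_k$ such that

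$$\max\{d_k,\ell_k\}\le d_{k+1}\le d\ \text{ on }\mathbb R^n,\qquad D_k:=d_k(u_k)=\min_{\mathcal O}d_k. \tag{10}$$

**Theorem 2.3** *Let $d$ be continuous, let $\mathcal O$ be compact, and let (10) hold. Suppose that, for some $\theta\in(0,1]$ and some infinite set $I$ of indices,*

$$\ell_k(u_k)\ge\theta d(u_k)+(1-\theta)D_k\qquad(k\in I). \tag{11}$$

*Then $D_k\to D$. Moreover, $d(u_k)\to D$ as $k\to\infty$ in $I$.*

Appendix A contains the proof. In [4], the objective is convex and finite on $\mathbb R^n$, hence continuous ([9], corollary 10.1.1), and the models and cuts are global minorants. Theorem 2.3 therefore contains theorem 2.7 of [4] in full. Its second assertion is stated there without proof.

We return to the scheme of section 2.2 and recover corollary 2.8 of [4].

**Corollary 2.4** *Let assumption 2.1 hold, and suppose that the dual iterates $u_k$ stay in a compact set $\mathcal O$. Then $\bar z_k\to z^\star$ almost surely.*

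*Proof.* In every iteration at least one axis satisfies $g_i^2\ge\|g\|^2/n$. The probability of missing all such axes in $N$ given consecutive iterations is at most $(1-1/n)^N$. Letting $N\to\infty$, and taking a union over the starting index, we see that almost surely such an axis is selected infinitely often.

On this event, observation 2.2 and theorem 2.3 yield $D_k\to D$. Strong convexity and the optimality of $z^\star$, followed by (3) and (6), give

$$\frac\alpha2\|\bar z_k-z^\star\|^2\le\phi(\bar z_k)-\phi(z^\star)\le D-D_k\to0.\qquad\square$$

## 3 Derivative Bounds for Probability Maximization

To choose step lengths for problem (1), the authors of [4] use the following bounds, their theorem 3.2.

**Theorem 3.1** *Let $F$ be the distribution function of a normal vector $\zeta$ with positive definite covariance matrix $C$. Put $\sigma_i=\sqrt{C_{ii}}$, and let $C_{-i}$ be $C$ with its $i$th row and column deleted. For all $z\in\mathbb R^n$ and $t\in\mathbb R$,*

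$$0\le\partial_iF(z)\le\frac1{\sigma_i\sqrt{2\pi}},\qquad |\partial_iF(z+te_i)-\partial_iF(z)|\le\frac{1}{\sqrt{2\pi e}}\,\frac{\det C_{-i}}{\det C}\,|t|. \tag{12}$$

The proof in [4] estimates the joint density through a Cholesky factorization. In appendix B, conditioning on the other components reduces the question to one dimension. These bounds do not imply assumption 2.1 for $-\log F$. For the regularization and the step-length safeguard used in that application, see section 3 of [4].

## 4 Conclusions

Convergence of the inexact cutting-plane method follows from compactness of the domain, continuity of the objective and the fact that a cut is affine. Uniform control of the models or of their slopes can be omitted from the argument. The same inequality gives convergence of the model minima and optimality of every cluster point of the iterates indexed by $I$.

## A Convergence of the Cutting-Plane Method

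*Proof of theorem 2.3.* By (10), the minima $D_k$ are nondecreasing and have a limit $D_\infty\le D$. By compactness, there are indices $k_1<k_2<\cdots$ in $I$ such that $u_{k_j}$ converges to some $\tilde u\in\mathcal O$. Writing $k=k_j$ and $m=k_{j+1}$, put

$$w_j=u_m+\tfrac2\theta\,(u_k-u_m).$$

Then $w_j\to\tilde u$ and $u_k=\frac\theta2w_j+(1-\frac\theta2)u_m$. The cut $\ell_k$ is affine, and by (10) it lies below both $d$ and $d_m$. Hence (11) gives

$$
\begin{aligned}
\theta d(u_k)+(1-\theta)D_k\ \le\ \ell_k(u_k)
&=\tfrac\theta2\,\ell_k(w_j)+\big(1-\tfrac\theta2\big)\ell_k(u_m)\\
&\le\tfrac\theta2\,d(w_j)+\big(1-\tfrac\theta2\big)D_m.
\end{aligned}
\tag{13}
$$

Letting $j\to\infty$ and collecting terms, we obtain $\frac\theta2d(\tilde u)\le\frac\theta2D_\infty$. Thus

$$D\le d(\tilde u)\le D_\infty\le D,$$

which proves $D_k\to D$.

The argument shows that $d(\tilde u)=D$ at every cluster point $\tilde u$ of $(u_k)_{k\in I}$. The second assertion follows by compactness and continuity. □

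**Remark A.1** The point $w_j$ may lie outside $\mathcal O$, so we have used the validity of the cuts beyond $\mathcal O$. This holds in [4], and the theorem is false without it.

For an example, let $\mathcal O$ be the closed unit disc in $\mathbb R^2$, and take $d=0$, $d_0=-1$ and $d_{k+1}=\max\{d_k,\ell_k\}$, where

$$u_k=(\cos2^{-k},\ \sin2^{-k}),\qquad \ell_k(u)=\frac{u_k^Tu-1}{1-\cos2^{-k-1}}\qquad(k\ge0).$$

Each cut lies below $d$ on $\mathcal O$ and is exact at $u_k$. For $m>k$, the angle between $u_k$ and $u_m$ lies in $[2^{-k-1},1)$, so $\ell_k(u_m)\le-1$. Thus $u_m$ minimizes $d_m$ and $D_m=-1$ for every $m$, whereas $D=0$.

## B Partial Derivatives of the Normal Distribution Function

*Proof of theorem 3.1.* Conditionally on the other components, $\zeta_i$ is normal. Its conditional mean $\mu$ is a function of those components. Its conditional variance is the Schur complement $s^2=\det C/\det C_{-i}$, where an empty determinant equals 1.

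Let $\chi$ be the indicator of the event $\{\zeta_j\le z_j\text{ for all }j\ne i\}$, and let $\Phi$ be the standard normal distribution function. Then

$$F(z)=\mathrm E\Big[\chi\,\Phi\Big(\frac{z_i-\mu}{s}\Big)\Big]. \tag{14}$$

Neither $\chi$ nor $\mu$ depends on $z_i$. Since $\Phi'$ and $\Phi''$ are bounded, we may differentiate twice under the expectation, and

$$|\partial_i^2F(z)|\le\frac1{s^2}\max_{r\in\mathbb R}\frac{|r|\,e^{-r^2/2}}{\sqrt{2\pi}}=\frac1{s^2\sqrt{2\pi e}}.$$

This gives the second bound in (12). For the first, observe that for $t>0$,

$$0\le F(z+te_i)-F(z)\le\mathrm P(z_i<\zeta_i\le z_i+t)\le\frac t{\sigma_i\sqrt{2\pi}}.$$

Divide by $t$ and let $t\to0$. □
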